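# The Exact Sample Region of Two Structurally Similar Ising Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two ferromagnetic Ising models on $p$ nodes are $q$-similar if their graphs agree on a known set of $q$ nodes. This paper asks at what rate samples of one model can be exchanged for samples of the other when both graphs must be recovered exactly. For maximum degree $d$ and couplings $\beta_1/d$ and $\beta_2/d$, where $d\to\infty$ and $d=p^{o(1)}$, the region of sufficient sample sizes is determined with exact constants. The result holds at all temperatures and restricts the graphs only through their degrees. The region is cut out by nine linear inequalities, which correspond to switching two edges, sliding an edge, and inserting an edge. Joint recovery reduces the leading order of the sample size exactly when $p-q\le p^{1-\Omega(1)}$. Moreover, two data sets can be worth more than twice one of them. At different temperatures, both sample sizes can be divided by as much as $5/2+\sqrt2\approx3.91$, and this factor is the best possible. The sharp minimax threshold for recovering a single graph follows as a special case.**

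***Index Terms*—Ising models, joint structure learning, exact recovery, sharp thresholds.**

## I. Introduction

The graph of a Markov random field records which variables interact directly, and structure learning recovers this graph from samples. When one system is measured through two modalities, the two graphs may have a large common part, even though the interaction strengths differ.

**The value of similarity.** Sihag and Tajer [1] model this situation by two graphs that induce the same subgraph on a known cluster of $q$ nodes. For Ising models of degree $d$ with couplings of order $1/d$, their necessary and sufficient sample sizes differ by a factor of order $d$. They take the gain of joint over separate recovery to be at most 2, and observe that their bounds are too far apart to show any gain for Ising models.

**The exchange rate.** The cap of 2 is correct for equal couplings, since a pair of identical models is one model with twice the data. That argument does not apply when the couplings differ. We therefore ask which pairs $(n_1,n_2)$ of sample sizes suffice. In particular, can a third of the data that each modality needs alone be enough when the two are combined? We determine the whole region and find that it can.

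### A. Related Literature

For one graph with couplings of order $1/d$, Santhanam and Wainwright [2] give a necessary sample size of order $d^2\log p$ and a sufficient one of order $d^3\log p$. Further lower bounds appear in [3], [4]. Thresholding correlations attains order $d^2\log p$ at sufficiently high temperature [5]. The efficient algorithms of [6], [7] work at all temperatures, with higher powers of $d$. Similar Ising models are studied in [1], [8], [9], and meta-learning and transfer learning in [10], [11]. To our knowledge, the leading minimax constant for exact recovery was not known even for a single graph.

Exact constants are known in neighboring problems. These include support recovery for sparse Gaussian means [12] and recovery of planted cycles, matchings, and factors from independent edge observations [13]–[15]. For a single model without magnetization, our insertion and switch conditions have the forms found in [12] and [13], respectively. For Ising data, sharp thresholds are known for detecting external fields [16] and for recovering communities [17].

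We use several existing ideas. The Bhattacharyya bound is used as in [1], [2], [13]. The mean-field estimates follow [18], [19]. The decoder is assembled from pairwise tests in the manner of Le Cam and Birgé [20]. Our variance bound divides by conditional probabilities, as interaction screening does [6]. The converse uses the second-moment proof of the mutual covering lemma [21].

### B. Contributions

Theorems 1 and 2 give matching necessary and sufficient conditions on $(n_1,n_2)$. The graphs may contain cliques, and edges may join the shared cluster to the other nodes. Corollary 2 computes the gain of joint recovery. For uniform couplings, this removes the gap of order $d$ in [1] and establishes the strict improvement left open there. It also shows that the gain can exceed 2.

### C. Connection to Single-graph Estimation

Taking $q=p$ and $n_2=0$ gives the sharp threshold for one graph (Corollary 1). The converse implication fails: the two single-graph thresholds do not determine the joint region. Each is a maximum over three types of error, and the joint region depends on the types that do not attain the maximum.

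## II. Background and Problem Formulation

### A. Ising Models

For a symmetric nonnegative matrix $J$ with zero diagonal, the Ising measure on $\{-1,1\}^p$ is proportional to $\exp(\sum_{u<v}J_{uv}x_ux_v)$. Write
$$h_u=\sum_vJ_{uv}x_v,\qquad \mu_u=\tanh h_u ,$$
so that $\mu_u$ is the conditional mean of $x_u$ given the other spins. Griffiths' inequalities [22] state that $\mathbb E x_ux_v$ is nonnegative and nondecreasing in every entry of $J$.

Let $m(\beta)$ be the largest solution of $m=\tanh(\beta m)$. It is positive exactly when $\beta>1$.

**Lemma 1** (Magnetization bound). *Fix $\beta>0$ and let $d\to\infty$. Uniformly over $u$, and over all $J$ with entries at most $\beta/d$ and row sums at most $\beta$,*
$$\mathbb E\big(|\mu_u|-m(\beta)\big)_+=o(1).$$

*Proof.* See Appendix A. □

### B. Similarity Model

Let $V_{\rm s}\subseteq[p]$ be a known set of $q$ *shared* nodes. The other nodes are *private*.

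**Definition 1** (Class $\mathcal S_q^d$). *This class consists of all pairs $\mathbf G=(G_1,G_2)$ of graphs on $[p]$ that have maximum degree at most $d$ and induce the same subgraph on $V_{\rm s}$.*

Model $i$ places the known coupling $\lambda_i=\beta_i/d$ on each edge of $G_i$. We observe $n_i$ samples from model $i$, all independent. The law of the data is $\mathbb P_{\mathbf G}$.

**Definition 2** (Links). *A link $e$ is a pair of nodes together with a set $I(e)$ of models. If both nodes are shared, then $I(e)=\{1,2\}$ and the link is shared. Otherwise $I(e)$ is $\{1\}$ or $\{2\}$, and the link is private.*

We identify $\mathbf G$ with its set of links.

### C. Structure Estimation Criterion

Let $\mathsf P^*$ be the minimum, over decoders $\psi$, of $\max_{\mathbf G\in\mathcal S_q^d}\mathbb P_{\mathbf G}(\psi\ne\mathbf G)$. We fix $\beta_1,\beta_2>0$ and let $p\to\infty$ with
$$d\to\infty,\qquad d=p^{o(1)},\qquad \frac{n_i\lambda_i^2}{\log p}\to\alpha_i\in[0,\infty).$$
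The degree may grow arbitrarily slowly. We assume that either $q=p$, or $p-q=p^{b+o(1)}$ for a fixed $b\in(0,1]$. When $q=p$ there are no private links, and we set $b=1$ in the proofs.

A node or link has *exponent* $\omega=1$ if it is shared and $\omega=b$ if it is private. Error terms are uniform over graphs, nodes, and links.

## III. Main Results

Write $m_i=m(\beta_i)$, and define $\phi_k$ and $c_k$ by Table I.

**Table I. The three types of error**

| $k$ | Move | Information $\phi_k(m)$ | Threshold $c_k(\omega)$ |
|---|---|---|---|
| 1 | switch $ua,u'a'\to ua',u'a$ | $(1-m^2)^2$ | $4\omega$ |
| 2 | slide $ua\to ua'$ | $1-m^2$ | $2(1+\sqrt\omega)^2$ |
| 3 | insert $ua$ | $1-m^4$ | $2(\sqrt\omega+\sqrt{1+\omega})^2$ |

The region is defined by the shared conditions
$$\alpha_1\phi_k(m_1)+\alpha_2\phi_k(m_2)\ge c_k(1),\qquad k=1,2,3,\tag{1}$$
and, only when $q<p$, the private conditions
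$$\alpha_i\phi_k(m_i)\ge c_k(b),\qquad i=1,2,\quad k=1,2,3.\tag{2}$$
With $\Phi_k(e)=\sum_{i\in I(e)}\alpha_i\phi_k(m_i)$, these conditions say that $\Phi_k(e)\ge c_k(\omega_e)$ for every link $e$.

### A. Necessary Conditions

**Theorem 1** (Converse). *If one of the inequalities (1), (2) fails, then $\mathsf P^*\to1$.*

*Proof.* See Section IV. □

### B. Sufficient Conditions

**Theorem 2** (Achievability). *If all of the inequalities (1), (2) hold strictly, then $\mathsf P^*\to0$.*

*Proof.* See Section V. □

Setting $q=p$ and $n_2=0$ gives the following.

**Corollary 1** (One graph). *Exact recovery of one graph of maximum degree $d$ with coupling $\beta/d$ has a sharp threshold at $n=\alpha^*(\beta)\beta^{-2}d^2\log p$, where $m=m(\beta)$ and*
$$\alpha^*(\beta)=\max\left\{\frac4{(1-m^2)^2},\ \frac8{1-m^2},\ \frac{6+4\sqrt2}{1-m^4}\right\}.$$

Define $\beta'\approx1.216$ by $1-m^2=(5-2\sqrt2)/4$, and $\beta''\approx1.246$ by $1-m^2=1/2$. The maximum is attained by insertions on $(0,\beta']$, by slides on $[\beta',\beta'']$, and by switches on $[\beta'',\infty)$.

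### C. Improvement over Separate Recovery

The *gain* $\Gamma$ is the largest number for which $\alpha_i=\alpha^*(\beta_i)/\Gamma$ satisfies (1) and (2). It is the factor by which both stand-alone sample sizes can be divided.

**Corollary 2** (Gain of joint recovery).

1. *$\Gamma>1$ if and only if $q=p$ or $b<1$.*
2. *If $q=p$, then $\Gamma\ge2$. Equality holds if and only if $\beta_1$ and $\beta_2$ lie in the same one of the three intervals above.*
3. *Always $\Gamma\le5/2+\sqrt2$. Equality holds if $\beta_1\le1$, $\beta_2\ge1.62$, and either $q=p$ or $b\le0.04$.*
4. *If $q<p$ and $\beta_1=\beta_2=\beta$, then*
$$\Gamma=\min\left\{2,\frac{(1+\sqrt2)^2}{(\sqrt b+\sqrt{1+b})^2}\right\}\ \text{ for }\beta\le1,\qquad \Gamma=\min\left\{2,\frac1b\right\}\ \text{ for }\beta\ge1.62 .$$

*Proof.* Let $s_k(\beta)=\alpha^*(\beta)\phi_k(m(\beta))/c_k(1)$. Then $s_k\ge1$, with equality exactly when move $k$ attains the maximum in Corollary 1. By (1) and (2),
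$$\Gamma=\min_k\min\Big\{s_k(\beta_1)+s_k(\beta_2),\ \frac{c_k(1)}{c_k(b)}\min_is_k(\beta_i)\Big\},\tag{3}$$
where the second term is omitted if $q=p$. Each $c_k$ is strictly increasing, so parts 1 and 2 follow.

Put $c=6+4\sqrt2$. We always have $s_1\le c/4$, and $s_2\le c/8$ for $\beta\le\beta''$. Hence $\Gamma\le1+c/4=5/2+\sqrt2$ if some $\beta_i\ge\beta''$, and $\Gamma\le c/4$ otherwise.

For $\beta\le1$ we have $(s_1,s_2,s_3)=(c/4,c/8,1)$. For $\beta\ge1.62$ we have $1-m^2\le1/5$, so $s_1=1$, $s_2\ge5/2$, and $s_3\ge3$. For $b\le0.04$, the ratios $c_k(1)/c_k(b)$ are at least $25$, $2.77$, and $3.917$. Substitution in (3) gives the remaining claims. □

For example, take $\beta_2=2$ and $\beta_1\approx0.284$. Either model alone needs about $145\,d^2\log p$ samples. If the graphs coincide, about $37\,d^2\log p$ samples of each suffice.

The reason is that the two models are limited by different errors. In a magnetized model, a change of degree shifts the conditional mean of a spin. Its hardest errors are therefore switches, which preserve degrees. An unmagnetized model has no such signal and is limited by insertions. Each model has spare information about the error that limits the other.

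Part 4 shows that, at low temperature, the sample size is asymptotically proportional to $\max\{\frac12\log p,\log(p-q)\}$. This is the dependence that appears in the necessary conditions of [1]. At high temperature the law is different: the gain saturates at $b\approx0.314$ rather than at $b=1/2$.

## IV. Proof of the Necessary Conditions

We may assume $q\ge p/2$, since enlarging $V_{\rm s}$ to that size shrinks the class and preserves $b$. We may also assume $\alpha_1,\alpha_2>0$, since a slight increase in the sample sizes preserves the violation.

Fix a link type, with model set $I$ and exponent $\omega$, for which a condition fails. Write $\Phi_j$ for its information values. Let $k$ be the least index with $\Phi_k<c_k(\omega)$.

### A. The Ensemble

A uniformly random $d'$-regular graph on $p'$ nodes, with $d'=O(p'^{2/3})$, has all nontrivial adjacency eigenvalues of size $O(\sqrt{d'})$ with high probability [23, Thm. 1.1]. Fix such a graph $G_0$ with $p'=\lfloor p/2\rfloor$ and even $d'\in\{d-2,d-1\}$.

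**Lemma 2** (Ports). *The graph $G_0$ has an independent set $\Pi$ of size $p^{1-o(1)}$ with the following property. For $i=1,2$, for every $G\supseteq G_0$ of maximum degree at most $d$, and for all $u,v\in\Pi$, the model on $G$ with coupling $\lambda_i$ satisfies*
$$\mathbb E(\mu_u-\mu_v)^2=o(1),\qquad \mathbb E|\mu_u^2-m_i^2|=o(1).$$

*Proof.* See Appendix B. □

Split $\Pi$ into $\Pi_1$ and $\Pi_2$. Take $K=|\Pi_1|$ equal to $\lfloor|\Pi|/3\rfloor$ in the shared case, and to $\min\{p-q,\lfloor|\Pi|/3\rfloor\}$ in the private case. Thus $K=p^{\omega+o(1)}$. Place $G_0$ on shared nodes, except that $\Pi_1$ is placed on private nodes in the private case. All other nodes are isolated.

For a matching $M$ between $\Pi_1$ and $\Pi_2$, let $G_i=G_0\cup M$ for $i\in I$, and $G_i=G_0$ otherwise. This pair belongs to $\mathcal S_q^d$.

The prior chooses $|M|$ uniformly from the integers in $[K/3,2K/3]$, and then chooses $M$ uniformly given its size. Switches and slides preserve the prior probability. Unless $|M|$ takes its largest value, which has probability $o(1)$, an insertion multiplies it by
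$$\frac{|M|+1}{(K-|M|)(|\Pi_2|-|M|)}\ge\frac1{2p}.\tag{4}$$
We show that, with probability $1-o(1)$, some move of type $k$ strictly increases the posterior probability. The maximum a posteriori decoder then fails with probability $1-o(1)$. Since that decoder minimizes the average error, Theorem 1 follows.

### B. Tilting One Move

Fix the true $M$. Its *blocks* are its edges and the unmatched nodes of $\Pi$. Let $\mathcal B$ denote the data outside $\Pi$. Given $\mathcal B$, the data on distinct blocks are independent.

A move is specified by one block from each of two disjoint families $\mathcal A_1$ and $\mathcal A_2$. Let $f$ be the change it makes in $\sum_{uv\in M}x_ux_v$. Let $\nu_u$ be the hyperbolic tangent of the field at $u$ coming from $G_0$ alone. We also define a function $g$, using a constant $\tau$ chosen below.

1. *Switch.* The families are two halves of $M$. Here $f=(x_u-x_{u'})(x_{a'}-x_a)$ and $g=\tau f$.
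2. *Slide.* The families are $M$ and the unmatched nodes of $\Pi_2$. Here $f=x_u(x_{a'}-x_a)$ and $g=\tau x_u[(x_{a'}-\nu_{a'})-\sqrt\omega\,(x_a-\nu_a)]$.
3. *Insertion.* The families are the unmatched nodes of $\Pi_1$ and of $\Pi_2$. Here $f=x_ux_a$ and $g=\tau f$.

We have $|\mathcal A_1|=p^{\omega+o(1)}$ and $|\mathcal A_2|=p^{\omega'+o(1)}$, where $\omega'=\omega$ for switches and $\omega'=1$ otherwise.

For each sample put $\tilde g=g-\mathbb E[g\mid\mathcal B]$. Let $\tilde g_j$ be the conditional mean of $\tilde g$ given $\mathcal B$ and the $j$th block. Define
$$\ell=\prod(1+\lambda_i\tilde g),\qquad \ell_j=\prod(1+\lambda_i\tilde g_j),\qquad \mathcal L=\sum\big(\lambda_if-\log\mathbb Ee^{\lambda_if}\big),$$
where the products and the sum range over all samples of the models $i\in I$. Then $\mathcal L$ is the log-likelihood ratio of the move. Also, $\mathbb E[\ell\mid\mathcal B]=1$, and $\ell_j$ is the conditional mean of $\ell$ given $\mathcal B$ and block $j$.

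Under the tilted law $\mathbb Q=\ell\,\mathbb P$, the samples remain independent. Each of $\log\ell$, $\log\ell_j$, and $\mathcal L$ is a sum of terms of size $O(1/d)$, and so has variance $O(\log p)$. Up to $O(d^{-3})$, their means per sample are, respectively,
$$\tfrac12\lambda_i^2\,\mathbb E\tilde g^2,\qquad \tfrac12\lambda_i^2\,\mathbb E\tilde g_j^2,\qquad \lambda_i^2\big(\mathbb E f\tilde g-\tfrac12\operatorname{Var}f\big).$$

Given $\mathcal B$, the spins of the two blocks in one sample have a law within $O(1/d)$ of the product law with means $\nu_u=\mu_u+O(1/d)$. By Lemma 2, with probability $1-o(1)$ these means are all within $o(1)$ of a common value $\pm m_i$. The functions $f$ and $g$ are invariant under a global flip. The moments above can therefore be computed, up to $o(1)$, from independent spins of mean $m_i$.

By Chebyshev's inequality, $(\log\ell_1,\log\ell_2,\log\ell,\mathcal L)/\log p$ converges in $\mathbb Q$-probability, uniformly over moves, to the vector in Table II. The table uses $m^2(1-m^2)=\phi_3-\phi_2$.

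**Table II. Limits under the tilted law**

| Move | $D_1$ | $D_2$ | $D$ | $R$ |
|---|---|---|---|---|
| switch | $\tau^2\Phi_1/2$ | $\tau^2\Phi_1/2$ | $2\tau^2\Phi_1$ | $(4\tau-2)\Phi_1$ |
| slide | $\omega\tau^2\Phi_2/2$ | $\tau^2(\Phi_3-\Phi_2)/2$ | $(1+\omega)\tau^2\Phi_2/2$ | $(\tau(1+\sqrt\omega)-1)\Phi_2$ |
| insertion | $\tau^2(\Phi_3-\Phi_2)/2$ | $\tau^2(\Phi_3-\Phi_2)/2$ | $\tau^2\Phi_3/2$ | $(\tau-\frac12)\Phi_3$ |

We claim that $\tau$ can be chosen so that
$$D_1<\omega,\qquad D_2<\omega',\qquad D<\omega+\omega',\qquad R>\mathbf 1\{k=3\}.\tag{5}$$
For $k=1$, take $\tau$ slightly above $1/2$ and use $\Phi_1<4\omega$. For $k=2$, take $\tau$ slightly above $1/(1+\sqrt\omega)$, so that $\tau^2\Phi_2<2$, and use $\Phi_3\le2\Phi_2$.

For $k=3$, the minimality of $k$ gives $2<c_2(\omega)\le\Phi_2\le\Phi_3<c_3(\omega)$. At $\tau=1/2+1/\Phi_3$ we have $R=1$ and $D=(\Phi_3+2)^2/(8\Phi_3)$. The last expression increases for $\Phi_3\ge2$ and equals $1+\omega$ at $c_3(\omega)$. A slightly larger $\tau$ therefore gives $R>1$ and $D<1+\omega$. Since $(1+\omega)c_2(\omega)\ge c_3(\omega)$, we also have $D_j/D=1-\Phi_2/\Phi_3\le\omega/(1+\omega)$. This proves (5).

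### C. Finding an Improving Move

For a small fixed $\epsilon>0$, let $\mathcal F$ be the event that the move strictly increases the posterior probability and that
$$\ell_1\le|\mathcal A_1|p^{-\epsilon},\qquad \ell_2\le|\mathcal A_2|p^{-\epsilon},\qquad \ell\le|\mathcal A_1||\mathcal A_2|p^{-\epsilon}.$$
By (4) and (5), $\mathbb Q(\mathcal F)\to1$ uniformly. Let $Y$ be the average of $\ell\mathbf 1_{\mathcal F}$ over all moves. Then $\mathbb EY\to1$ and $\mathbb E[Y\mid\mathcal B]\le1$. Hence $\mathbb E[Y\mid\mathcal B]\to1$ in probability.

Given $\mathcal B$, moves with no common block are independent. The diagonal terms contribute at most $p^{-\epsilon}$ to $\operatorname{Var}(Y\mid\mathcal B)$.

Two distinct moves with the same $j$th block are independent given $\mathcal B$ and that block. Under this conditioning, the mean of either summand is at most
$$\ell_j\mathbf 1\{\ell_j\le|\mathcal A_j|p^{-\epsilon}\}\le|\mathcal A_j|p^{-\epsilon}.$$
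Their product thus has mean at most $|\mathcal A_j|p^{-\epsilon}$ given $\mathcal B$. Such pairs form a fraction at most $1/|\mathcal A_j|$ of all pairs.

It follows that $\operatorname{Var}(Y\mid\mathcal B)\le3p^{-\epsilon}$. So $Y>0$ with probability $1-o(1)$, and an improving move exists. This proves Theorem 1. □

## V. Proof of the Sufficient Conditions

Assume that $\Phi_k(e)>c_k(\omega_e)$ for all $k$ and $e$. The decoder first screens hypotheses with local tests, and then compares the survivors in pairs. Let $L\ge2$ be a constant integer, fixed in Section V-D.

If $Q_t\propto Q_0e^{tf}$ for $0\le t\le1$, the log-partition function has second derivative $\operatorname{Var}_{Q_t}f$. Hence, for $0\le s\le1$,
$$\sum_xQ_0(x)^{1-s}Q_1(x)^s\le\exp\Big(-\frac{s(1-s)}2\min_t\operatorname{Var}_{Q_t}f\Big).\tag{6}$$

For hypotheses $\mathbf G\neq\mathbf G'$, put $\Delta=\mathbf G\triangle\mathbf G'$ and $N=|\Delta|$. A link of $\Delta$ is *old* if it lies in $\mathbf G$ and *new* otherwise. A *leaf* is a node that meets exactly one link of $\Delta$. We call $\Delta$ *reduced* if:

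- no link of $\Delta$ joins two leaves, and
- every node whose $\Delta$-degree lies in $[2,L]$ meets both an old and a new link.

The notation $o(N)$ means $N\cdot o(1)$, uniformly in $N$.

### A. Local Tests

*1) Likelihood tests:* Each test has a set $C$ of links, a set $U$ of nodes, and three numbers $\Phi_C,\chi_0,\chi_1$.

- *Single link.* Here $C=\{e\}$ and $U$ consists of its ends. Put $\Phi_C=\Phi_3(e)$, $\chi_0=1+\omega_e$, and $\chi_1=\omega_e$.
- *Star.* Here $C$ consists of $j\in[2,L]$ links at a node $a$, and $U=\{a\}$. Put $\Phi_C=\sum_{e\in C}\Phi_2(e)$ and $\chi_1=\min_{e\in C}\omega_e$. Put $\chi_0=1+\sum_{e\in C}\omega_e$ if $a$ is shared, and $\chi_0=b+j$ if $a$ is private.

The types of the nodes and links divide these tests into finitely many kinds. Each kind has at most $p^{\chi_0+o(1)}$ members. For a given $\mathbf G$, at most $p^{\chi_1+o(1)}$ of them satisfy $C\subseteq\mathbf G$.

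Consider the conditional likelihood of the data on $U$ given all other data. Let $\mathcal L_C$ be the logarithm of its ratio under $\mathbf G\cup C$ and under $\mathbf G\setminus C$. The test requires
$$\mathcal L_C<(\chi_0-\chi_1)\log p\ \text{ if }C\cap\mathbf G=\emptyset,\qquad \mathcal L_C\ge(\chi_0-\chi_1)\log p\ \text{ if }C\subseteq\mathbf G .$$
It imposes nothing in the other cases.

*2) Boundary tests:* Let $e=ua\in\mathbf G$ be a private link of model $i$ whose end $a$ is shared. Let $h$ be the field at $a$ in $G_i$ with $e$ deleted. Summing over the samples of model $i$, put
$$A=\lambda_i^2\sum\operatorname{sech}^2h,\qquad Z=\lambda_i\sum x_u\big(x_a-\tanh(h+\lambda_ix_u)\big).$$
Fix $r$, depending only on $i$, with $1+\sqrt b<r<\sqrt{\Phi_2(e)/2}$. Set $\tau=\frac12-\frac{1-\sqrt b}{2r}$. The test requires $A\ge2r^2\log p$ and $Z\ge-\tau A$.

Let $\mathcal T_{\mathbf G}$ be the set of data on which $\mathbf G$ passes all tests.

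**Lemma 3** (Screening). *We have $\mathbb P_{\mathbf G}(\mathcal T_{\mathbf G})=1-o(1)$. If $\mathcal T_{\mathbf G}\cap\mathcal T_{\mathbf G'}\ne\emptyset$, then $\Delta$ is reduced.*

*Proof.* We first check that
$$\Phi_C>2(\sqrt{\chi_0}+\sqrt{\chi_1})^2.\tag{7}$$
For a single link, this is the assumption with $k=3$. For a star, the assumption with $k=2$ gives $\Phi_C/2>j+\sum_C\omega_e+2j\sqrt{\chi_1}$. This suffices, since $j\ge2$ implies $\chi_0+\chi_1\le j+\sum_C\omega_e$ and $\chi_0\le j^2$.

Apply (6) to the conditional law on $U$ of one sample of model $i$. For a single link $uv$ of that model, the variances in (6) are $\lambda_i^2(1-\mu_u^2\mu_v^2+O(1/d))$. For a star they are $\lambda_i^2S_i^2(1-\mu_a^2+O(1/d))$, where $S_i$ is the sum of the spins at the other ends of the links of $C$ in model $i$. Here $\mu$ is computed under $\mathbf G$.

We have $|S_i|\le L$, and by Griffiths' inequality $\mathbb ES_i^2$ is at least the number of terms in $S_i$. All the variances are $O(d^{-2})$. Averaging with Lemma 1 and multiplying over the samples therefore gives the upper bound
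$$p^{-s(1-s)\Phi_C/2+o(1)}$$
on $\mathbb Ee^{s\mathcal L_C}$ when $C\cap\mathbf G=\emptyset$, and on $\mathbb Ee^{-(1-s)\mathcal L_C}$ when $C\subseteq\mathbf G$.

Take $s=\sqrt{\chi_0}/(\sqrt{\chi_0}+\sqrt{\chi_1})$. By (7), $s(1-s)\Phi_C/2>\sqrt{\chi_0\chi_1}$. Also,
$$s(\chi_0-\chi_1)=\chi_0-\sqrt{\chi_0\chi_1},\qquad (1-s)(\chi_0-\chi_1)=\sqrt{\chi_0\chi_1}-\chi_1.$$
Markov's inequality bounds the failure probabilities in the two cases by $p^{-\chi_0-\epsilon}$ and $p^{-\chi_1-\epsilon}$, for some $\epsilon>0$. A union bound handles all likelihood tests.

Now consider a boundary test. By Lemma 1 and Hoeffding's inequality, $A<2r^2\log p$ has probability at most $e^{-\Omega(n_i)}$, and $n_i/\log p\to\infty$. Suppose the field at $a$ is $h+t\lambda_ix_u$, with $t\in[0,1]$. Expanding $\log\cosh$ gives, for bounded $\theta$,
$$\log\mathbb E\big[e^{\theta Z}\mid\text{data outside }a\big]=\big(\theta(t-1)+\theta^2/2+o(1)\big)A.\tag{8}$$
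Take $t=1$ and $\theta=-\tau$. The event $\{A\ge2r^2\log p,\ Z<-\tau A\}$ then has probability at most $p^{-\tau^2r^2+o(1)}$. There are at most $p^{b+o(1)}$ boundary tests, and $\tau r>\sqrt b$. This proves the first claim.

If $\Delta$ is not reduced, there is a likelihood test for which $C$ is exactly the set of links of $\Delta$ meeting $U$, and $C$ is entirely old or entirely new. Both hypotheses compute the same $\mathcal L_C$ and require opposite inequalities. Hence they cannot both pass. □

### B. Overlap of Two Hypotheses

Let $\Delta$ be reduced, and let $W$ be the set of ends of its links. Let $H$ be the graph on $W$ in which two nodes are adjacent if a link of $\mathbf G\cup\mathbf G'$ joins them. Its degrees are at most $4d$.

Let $\Lambda$ be the lexicographically first maximal $H$-independent set of leaves. Let $e_a$ be the link of $\Delta$ at $a\in\Lambda$, and put $\Delta_\Lambda=\{e_a:a\in\Lambda\}$. A link of $\Delta\setminus\Delta_\Lambda$ is *rich* if its ends are joined in $H$ by at least $\sqrt d$ internally disjoint paths of length 2 or 3. Let $\Delta_0$ consist of the remaining links of $\Delta\setminus\Delta_\Lambda$. Put
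$$\kappa=\sum_{e\in\Delta_0}\omega_e+\sum_{a\in\Lambda}(\omega_{e_a}+\omega_a).$$
These definitions are symmetric in $\mathbf G$ and $\mathbf G'$. Rich links may carry less information than the others, but Section V-C shows that they also cost little to describe.

A superscript $i$ restricts a set of links to those with $i\in I(e)$. For $e=uv$ write $x_e=x_ux_v$. Put $\sigma_e=1$ for new links and $\sigma_e=-1$ for old links.

**Lemma 4** (Variance). *Let $J$ be a convex combination of the coupling matrices of model $i$ under $\mathbf G$ and $\mathbf G'$, and let $f=\sum_{e\in\Delta^i}\sigma_ex_e$. For some $\gamma>0$ depending only on $\beta_i$,*
$$\operatorname{Var}_Jf\ge\gamma|\Delta^i|,\qquad \operatorname{Var}_Jf\ge(1-o(1))\big(\phi_1(m_i)|\Delta_0^i|+\phi_2(m_i)|\Delta_\Lambda^i|\big).$$

*Proof.* For the first bound, take $S=\Delta^i$ and let $U_e$ consist of both ends of $e$. For the second, take $S=\Delta_0^i\cup\Delta_\Lambda^i$ and make the same choice, except that $U_{e_a}=\{a\}$ for $a\in\Lambda$. With $U=U_e$, define
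$$\xi_e=\frac{2^{|U|}\,x_e}{\mathbb P(x_U\mid x_{U^c})\ \sum_{y\in\{\pm1\}^U}\mathbb P(y\mid x_{U^c})^{-1}}.$$
Summing over $x_U$ shows that
$$\mathbb E[\xi_e\varphi]=0\quad\text{whenever }\varphi\text{ does not depend on }x_z\text{ for some }z\in U_e.\tag{9}$$
The same summation gives
$$\rho_e:=\mathbb E\xi_ex_e=\mathbb E\xi_e^2=\mathbb E\,\frac{4^{|U|}}{\sum_y\mathbb P(y\mid x_{U^c})^{-1}}=\mathbb E\prod_{z\in U}(1-\mu_z^2)+O(1/d).$$
Lemma 1 applies to $J$, so $\rho_e\ge(1-m_i^2)^{|U_e|}-o(1)$.

Let $g=\sum_{e\in S}\sigma_e\xi_e$. Every link of $\Delta^i$ other than $e$ misses a node of $U_e$. By (9), $\mathbb Eg=0$ and $\mathbb Efg=\sum_S\rho_e$. The Cauchy–Schwarz inequality gives
$$\operatorname{Var}f\ge\frac{(\sum_S\rho_e)^2}{\sum_S\rho_e+\sum_{e\ne e'}|\mathbb E\xi_e\xi_{e'}|}.\tag{10}$$

To bound a cross term, condition on the spins outside $e\cup e'$. The conditional mean of $\xi_e\xi_{e'}$ is a fixed smooth function of the couplings among these at most four nodes and of their external fields, which lie in $[-\beta_i,\beta_i]$. By (9), this function vanishes if some node of $U_e\setminus e'$ has no coupling to $U_{e'}$. The same holds with $e$ and $e'$ exchanged. In particular it vanishes when all the couplings do, so it is always $O(1/d)$. There are four cases.

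- *$|U_e|=|U_{e'}|=2$ and the links are disjoint.* The function vanishes unless the nonzero couplings between $e$ and $e'$ cover all four nodes. In that case $e'$ is the middle edge of a path of length 3 in $H$ between the ends of $e$. The function vanishes when at most one cross coupling is nonzero, so it is $O(d^{-2})$.
- *$U_e=\{u,v\}$ and $U_{e'}=\{u,z\}$.* If $J_{vz}=0$, the function vanishes when either $J_{uv}$ or $J_{uz}$ does, so it is $O(d^{-2})$. Otherwise $u,z,v$ is a path in $H$.
- *$|U_e|=2$ and $U_{e'}=\{a\}$.* The function vanishes unless $a$ is adjacent in $H$ to both ends of $e$.
- *$|U_e|=|U_{e'}|=1$.* The function vanishes because $\Lambda$ is independent.

Let $t_j(e)$ count the paths of length $j$ in $H$ between the ends of $e$. For $|U_e|=2$, the four cases give
$$\sum_{e'\ne e}|\mathbb E\xi_e\xi_{e'}|=O\Big(\frac{1+t_2(e)}d+\frac{t_3(e)}{d^2}\Big).$$
This is always $O(1)$, so (10) gives the first bound.

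If $e\in\Delta_0$, a maximal family of internally disjoint short paths has fewer than $2\sqrt d$ inner nodes, and these meet every such path. Hence $t_2(e)=O(d^{1/2})$ and $t_3(e)=O(d^{3/2})$. The cross terms in (10) then total $O(|S|d^{-1/2})$, which gives the second bound. □

**Lemma 5** (Overlap). *There is $\delta>0$, independent of $L$, such that for large $p$ and every reduced $\Delta$,*
$$\sum_{x\in\mathcal T_{\mathbf G}\cap\mathcal T_{\mathbf G'}}\sqrt{\mathbb P_{\mathbf G}(x)\mathbb P_{\mathbf G'}(x)}\le p^{-\kappa/2-\delta N}.$$

*Proof.* Let $B$ be the same sum taken over all data, and put $\bar{\mathbb P}=\sqrt{\mathbb P_{\mathbf G}\mathbb P_{\mathbf G'}}/B$. This is the law of the data under the averaged couplings. The sum in the lemma equals $B\,\bar{\mathbb P}(\mathcal T_{\mathbf G}\cap\mathcal T_{\mathbf G'})$. Define
$$\kappa_0=\frac18\Big(\sum_{e\in\Delta_0}c_1(\omega_e)+\sum_{a\in\Lambda}c_2(\omega_{e_a})\Big).$$
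Apply (6) with $s=1/2$ to each sample and use Lemma 4. Since the assumed inequalities are strict, there are $\epsilon,\gamma'>0$, independent of $L$, such that $-\log_pB$ is at least both $(1+\epsilon)\kappa_0$ and $\gamma'N$. A convex combination of the two bounds gives
$$B\le p^{-\kappa_0-2\delta N},\qquad 2\delta=\epsilon\gamma'/(1+\epsilon).\tag{11}$$

Let $\Lambda'$ consist of the shared nodes $a\in\Lambda$ for which $e_a$ is private. For each of them, one of the two hypotheses imposes the boundary test for $e_a$. Under $\bar{\mathbb P}$, the field at $a$ is $h+\lambda_ix_u/2$. Since $\Lambda'$ is independent in $H$, these tests are independent given the data outside $\Lambda'$.

Use (8) with $t=1/2$ and $\theta=1/2-\tau$. Each test is passed with conditional probability at most $p^{-\theta^2r^2+o(1)}$. Since $\theta r=(1-\sqrt b)/2$,
$$\bar{\mathbb P}(\mathcal T_{\mathbf G}\cap\mathcal T_{\mathbf G'})\le p^{-|\Lambda'|(1-\sqrt b)^2/4+o(N)}.\tag{12}$$

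Finally,
$$\frac{c_1(\omega)}8=\frac\omega2,\qquad \frac{c_2(\omega)}8\ge\omega,\qquad \frac{c_2(b)}8+\frac{(1-\sqrt b)^2}4=\frac{1+b}2.$$
Every $a\in\Lambda\setminus\Lambda'$ has $\omega_a=\omega_{e_a}$. Hence $\kappa_0+|\Lambda'|(1-\sqrt b)^2/4\ge\kappa/2$. Multiplying (11) and (12) completes the proof. □

### C. Counting the Alternatives

**Lemma 6** (Weights). *For large $p$, there are positive weights $\mathsf w(\mathbf G'|\mathbf G)$, defined whenever $\Delta$ is reduced, such that*
$$\sum_{\mathbf G'}\mathsf w(\mathbf G'|\mathbf G)\le1,\qquad \mathsf w(\mathbf G'|\mathbf G)\,\mathsf w(\mathbf G|\mathbf G')=p^{-\kappa-24N/L}.$$

*Proof.* Form $W_0\subseteq W$ by including each node independently with probability $1/L$. Let $F\subseteq\Delta$ consist of:

- all links of $\Delta$ meeting $W_0$;
- all rich links whose ends are not joined in $H$ by a path of length 2 or 3 with its inner nodes in $W_0$;
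- one link at each node of $\Delta$-degree greater than $L$.

For large $p$,
$$\mathbb E|F|\le2N/L+N(1-L^{-2})^{\sqrt d}+2N/L\le5N/L.$$
Fix a choice with $|F|\le5N/L$.

Let $k_{\rm o}$ and $k_{\rm n}$ be the numbers of old and new links in $\Delta_0\cup\Delta_\Lambda$. Put
$$\vec\kappa=\sum_{\text{old }e\in\Delta_0\cup\Delta_\Lambda}\omega_e+\sum_{a\in\Lambda:\ e_a\text{ new}}\omega_a .$$
The *profile* of $\mathbf G'$ records $N$, $k_{\rm n}$, and the numbers of shared and private terms in each of these two sums. There are at most $(N+1)^5$ profiles for each $N$.

Given $\mathbf G$ and a profile, we specify $\mathbf G'$ in five steps. We use repeatedly that $\binom{t}{j}\le t^j/j!\le(t/N)^je^N$.

1. Specify $F$. There are at most $p^{10N/L}$ choices.
2. Specify the rich links outside $F$. Every node of $W_0$ is an end of a link of $F$, and every edge of $H$ at such a node belongs to $\mathbf G\cup F$. Each link in question therefore has both ends within distance 2, in $\mathbf G\cup F$, of a single end of a link of $F$. There are $O(Nd^4)$ candidates, and so $p^{o(N)}$ choices.
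3. Specify the old links of $\Delta_0\cup\Delta_\Lambda$. The pair $\mathbf G$ has at most $p^{1+o(1)}$ shared links and $p^{b+o(1)}$ private links. There are at most $p^{\sum\omega_e+o(N)}N^{-k_{\rm o}}$ choices, with the sum taken over the links specified.
4. Specify the nodes $a\in\Lambda$ with $e_a$ new. There are at most $p^{\sum\omega_a+o(N)}$ choices.
5. Specify the new links of $\Delta_0\cup\Delta_\Lambda$. All old links are now known, and every node of $\Lambda$ is among the nodes seen so far. A node of $W$ with no old link either has $\Delta$-degree greater than $L$, and so meets $F$, or is a leaf. A leaf outside $\Lambda$ is adjacent in $H$ to a node of $\Lambda$. The link joining them belongs to $\mathbf G$, because no link of $\Delta$ joins two leaves. Thus $W$ lies in a known set of $O(Nd)$ nodes. This leaves $O(N^2d^2)$ candidates, and so at most $N^{k_{\rm n}}p^{o(N)}$ choices.

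For large $p$, each profile therefore contains at most $p^{\vec\kappa+11N/L}N^{k_{\rm n}-k_{\rm o}}$ hypotheses. Set
$$\mathsf w(\mathbf G'|\mathbf G)=p^{-\vec\kappa-12N/L}N^{k_{\rm o}-k_{\rm n}}.$$
The weights sum to at most $\sum_{N\ge1}(N+1)^5p^{-N/L}\le1$. Exchanging $\mathbf G$ and $\mathbf G'$ exchanges old and new links. The powers of $N$ therefore cancel in the product, and the two values of $\vec\kappa$ add to $\kappa$. □

### D. Proof of Theorem 2

Fix $L\ge24/\delta$. Given the data $x$, the decoder outputs $\mathbf G\in\mathcal S_q^d$ if $x\in\mathcal T_{\mathbf G}$ and
$$\mathbb P_{\mathbf G}(x)\,\mathsf w(\mathbf G|\mathbf G')>\mathbb P_{\mathbf G'}(x)\,\mathsf w(\mathbf G'|\mathbf G)$$
for every other $\mathbf G'\in\mathcal S_q^d$ with $x\in\mathcal T_{\mathbf G'}$. By Lemma 3, the weights are defined for these pairs. At most one hypothesis qualifies. If none does, the output is arbitrary.

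On data for which $\mathbf G$ loses a comparison with $\mathbf G'$,
$$\mathbb P_{\mathbf G}(x)\le\sqrt{\mathbb P_{\mathbf G}(x)\mathbb P_{\mathbf G'}(x)}\ \sqrt{\mathsf w(\mathbf G'|\mathbf G)/\mathsf w(\mathbf G|\mathbf G')}.$$
By Lemmas 3, 5, and 6, the error probability under $\mathbf G$ is at most
$$o(1)+\sum_{\mathbf G'}\mathsf w(\mathbf G'|\mathbf G)\,p^{-\kappa/2-\delta N}\,p^{\kappa/2+12N/L}\le o(1)+p^{-\delta/2},$$
uniformly in $\mathbf G$. □

## VI. Conclusions

We have determined the sample sizes at which two $q$-similar Ising models with couplings $\beta_i/d$ can be recovered exactly. Switches, slides, and insertions account for the entire region. The temperature decides which of them is hardest to exclude, so two modalities can complement each other and give a gain of up to $5/2+\sqrt2$.

The results assume known uniform couplings and a degree that grows subpolynomially. They do not cover points on the boundary of the region, or the case $0<p-q=p^{o(1)}$. The decoder searches the whole class, and we do not know whether the region can be attained in polynomial time.

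## Appendix A: Proof of Lemma 1

Put $y_v=x_v-\mu_v$. Then $\mathbb Ey_v^2\le1$, and $y_v$ is orthogonal to every function that does not depend on $x_v$. For $z\ne v$, the function $y_z$ is within $J_{vz}$ of such a function. Hence $|\mathbb Ey_vy_z|\le J_{vz}$, and
$$\mathbb E\Big(\sum_vJ_{uv}y_v\Big)^2\le\frac{\beta^2+\beta^3}d.$$

Fix $t>\beta m(\beta)$. By concavity, $\beta\tanh t\le t$ and $\theta:=\beta\operatorname{sech}^2t<1$. Also,
$$|\mu_v|\le\tanh t+(|h_v|-t)_+\operatorname{sech}^2t.$$
Since $h_u=\sum_vJ_{uv}(y_v+\mu_v)$, the quantity $T=\max_u\mathbb E(|h_u|-t)_+$ satisfies $T\le O(d^{-1/2})+\theta T$. So $T=o(1)$.

Finally, $(|\mu_u|-m(\beta))_+\le(|h_u|-t)_++t-\beta m(\beta)$. Letting $t$ decrease to $\beta m(\beta)$ proves the lemma. □

## Appendix B: Proof of Lemma 2

Consider model $i$ on $G_0$, and let $\bar x$ be the average spin. The eigenvalue bound gives $\sum_u(h_u-\beta_i\bar x)^2=o(p')$ for every configuration. The exponent of the Ising measure is therefore
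$$\tfrac12\sum_ux_uh_u=p'\big(\beta_i\bar x^2/2+o(1)\big).$$
The number of configurations with $\bar x=z$ is $\exp(p'(\mathsf H(z)+o(1)))$, where $\mathsf H(z)$ is the entropy of a spin with mean $z$. The function $\beta_iz^2/2+\mathsf H(z)$ is maximized only at $\pm m_i$. Hence $|\bar x|\to m_i$ in probability, and $\sum_u\mathbb E(\mu_u-\bar x)^2=o(p')$.

By Markov's inequality, at least half of the nodes satisfy $\mathbb E(\mu_u-\bar x)^2=o(1)$ for both values of $i$. Choose greedily among them an independent set $\Pi$ of size at least $p'/(2d)$. For distinct $u,v\in\Pi$, the model on $G_0$ has
$$\mathbb Ex_ux_v=\mathbb E\mu_u\mu_v=m_i^2+o(1).$$

On $G\supseteq G_0$, Griffiths' inequality gives
$$\mathbb E\mu_u\mu_v=\mathbb Ex_ux_v+O(1/d)\ge m_i^2-o(1).$$
Lemma 1 gives $\mathbb E(\mu_u^2-m_i^2)_+=o(1)$, and likewise for $v$. Expanding the square shows that $\mathbb E(\mu_u-\mu_v)^2=o(1)$. Also $\mathbb E\mu_u^2\ge2\mathbb E\mu_u\mu_v-\mathbb E\mu_v^2\ge m_i^2-o(1)$, so $\mathbb E|\mu_u^2-m_i^2|=o(1)$. □
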